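# Policy Certificates Revisited: A Short Proof of the Minimax IPOC Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before every episode, the ORLC algorithm of Dann, Li, Wei and Brunskill reports an interval that contains both the return of its policy and the optimal return. Their main theorem bounds, for all $\epsilon$ at once, how often this interval is longer than $\epsilon$. We give a short, self-contained proof for the same algorithm with the same constants. The main step adds a quadratic function of the optimistic value to the interval length, which cancels the empirical variance in the bonus whatever data have been observed. The rest needs one martingale inequality, the Euclidean triangle inequality and an integral comparison. The proof also improves the stated lower-order term from $S^2AH^3/\epsilon$ to $S^2AH^2/\epsilon$.

## 1 Introduction

Regret and PAC bounds in reinforcement learning (RL) promise that poor episodes are rare, but they do not identify those episodes. Dann et al. (2019) therefore asked the learner to certify each policy before running it. They proved that in a tabular Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, with probability at least $1-\delta$, all certificates of their algorithm ORLC are correct, and for every $\epsilon>0$ at most

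$$
\tilde O\left(\left(\frac{SAH^2}{\epsilon^2}+\frac{S^2AH^3}{\epsilon}\right)\ln\frac1\delta\right) \tag{1}
$$

of them exceed $\epsilon$. The first term matches the lower bound of Dann and Brunskill (2015) up to logarithms.

The algorithm is a few lines long, while its analysis has seven failure events and sixteen lemmas and corollaries. Much of that work has two sources. The bonus contains the variance of an estimated value function under an estimated model, and this is converted into the variance of a true value function under the true model. In addition, rarely visited state-action pairs require a separate counting argument. We show that neither step is needed to bound the size of the certificates.

Our contributions are:

1. A complete proof of (1) for the unmodified algorithm. Its only nonelementary input is Ville's maximal inequality.
2. A bound on the certificates that involves no true value function and no law of total variance.
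3. A smaller lower-order term, and a cumulative bound that follows from the same inequality.

## 2 Setting and Notation

**Tabular MDPs.** Each episode $k=1,2,\dots$ starts in a fixed state $s_1$ and has $H$ steps. At step $h\in[H]$ the agent plays $a_{k,h}=\pi_k(s_{k,h},h)$. It then observes a random reward in $[0,1]$ with mean $r(s_{k,h},a_{k,h})$ and a state $s_{k,h+1}\sim P(s_{k,h},a_{k,h})$. Given the past, the law of this observation depends only on the current state and action.

**Values and visits.** We write $V^\pi_h,Q^\pi_h$ for the value functions of $\pi$ and $V^\star_h,Q^\star_h$ for the optimal ones. They take values in $[0,H-h+1]$. Let $n_k(s,a)$ count the visits to $(s,a)$ before episode $k$. Let $w_k(s,a)\in[0,H]$ be the expected number of visits during episode $k$, given the earlier episodes.

**Further notation.** For a distribution $q$ on states, $qf=\sum_s q(s)f(s)$, and $\sigma_q(f)$ is the standard deviation of $f$ under $q$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The notation $\tilde O$ hides logarithms of $S,A,H,1/\epsilon$ and $\ln(1/\delta)$, and inside it $\ln(1/\delta)$ is read as at least $1$. Put

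$$
L=\ln\frac{26SA(H+1+S)}{\delta},\qquad \ell(x)=L+1.4\ln\ln(e\vee x),\qquad \phi(x)=1\wedge\sqrt{\frac{0.52\,\ell(x)}{x}},
$$

with $\phi(x)=1$ for $x\le0$. Then $L>4$ and $\ell$ is nondecreasing. The function $\phi$ is nonincreasing because $x\ell'(x)\le1.4<\ell(x)$.

## 3 IPOC Guarantees

**Definition 1** (Dann et al., 2019). Suppose that before episode $k$ an algorithm announces $\pi_k$, an interval $\mathcal I_k$ and a number $\epsilon_k\ge|\mathcal I_k|$. These certificates are *admissible* if

$$
V_1^{\pi_k}(s_1)\in\mathcal I_k\qquad\text{and}\qquad V_1^\star(s_1)-V_1^{\pi_k}(s_1)\le\epsilon_k .
$$

A *mistake IPOC bound* asserts that, on one event of probability at least $1-\delta$, all certificates are admissible and $|\{k:\epsilon_k>\epsilon\}|$ obeys a stated bound for every $\epsilon>0$. A *cumulative IPOC bound* controls $\sum_{k\le T}\epsilon_k$ for every $T$ instead.

Admissible certificates dominate the optimality gaps. Hence the first kind of bound gives a Uniform-PAC bound, and the second gives a regret bound.

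## 4 ORLC and Its Certificates

Let $\hat r_k(s,a)$ and $\hat P_k(s,a)$ be the empirical mean reward and the empirical successor distribution before episode $k$. For an unvisited pair, take any number in $[0,1]$ and any distribution. The clipping below makes this choice irrelevant.

> **ORLC** (Dann et al., 2019, Algorithm 1). In episode $k$, set $\overline V_{k,H+1}=\underline V_{k,H+1}=0$. For $h=H,\dots,1$ and each $(s,a)$, with $\hat p=\hat P_k(s,a)$ and $\phi=\phi(n_k(s,a))$, compute
>
> $$
> \begin{aligned}
> \psi_{k,h}(s,a)&=\big(1+\sqrt{12}\,\sigma_{\hat p}(\overline V_{k,h+1})\big)\phi+45SH^2\phi^2+\tfrac1H\,\hat p(\overline V_{k,h+1}-\underline V_{k,h+1}),\\
> \overline Q_{k,h}(s,a)&=0\vee\big(\hat r_k(s,a)+\hat p\,\overline V_{k,h+1}+\psi_{k,h}(s,a)\big)\wedge(H-h+1),\\
> \underline Q_{k,h}(s,a)&=0\vee\big(\hat r_k(s,a)+\hat p\,\underline V_{k,h+1}-\psi_{k,h}(s,a)\big)\wedge(H-h+1).
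> \end{aligned}
> $$
>
> Let $\pi_k(s,h)$ maximize $\overline Q_{k,h}(s,\cdot)$. Let $\overline V_{k,h}(s)$ and $\underline V_{k,h}(s)$ be the values of $\overline Q_{k,h}(s,\cdot)$ and $\underline Q_{k,h}(s,\cdot)$ at that action. Finally, announce $\mathcal I_k=[\underline V_{k,1}(s_1),\overline V_{k,1}(s_1)]$ and $\epsilon_k=|\mathcal I_k|$, and play $\pi_k$.

**Theorem 1** (IPOC bounds of ORLC). *There is an absolute constant $C$ such that, for every tabular MDP and $\delta\in(0,1)$, the following hold together with probability at least $1-\delta$.*

1. *All certificates of ORLC are admissible.*
2. *For every $\epsilon\in(0,H)$,*
$$
|\{k:\epsilon_k>\epsilon\}|\le C\,B\,\big(L+\ln\ln(BL)\big)\ln(BL),\qquad\text{where}\quad B=\frac{SAH^2}{\epsilon^2}+\frac{S^2AH^2}{\epsilon}.
$$
3. *For every $T\ge1$, with $\Lambda_T=\ell(TH)\ln(eTH)$,*
$$
\sum_{k\le T}\epsilon_k\le C\left(\sqrt{SAH^2T\Lambda_T}+S^2AH^2\Lambda_T\right).
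$$

No certificate exceeds $H$, and the bound in part 2 is $\tilde O(B\ln(1/\delta))$. Parts 1 and 2 therefore imply Theorem 1 of Dann et al. (2019). Their appendix refines the second term of (1) to $S^2A(A\wedge H)H^2/\epsilon$, and part 2 removes the remaining factor $A\wedge H$.

Appendix A contains the whole proof. It rests on three observations.

- **The empirical variance cancels.** Rewards and bonuses are nonnegative, so $\overline V$ is a supermartingale along $\pi_k$ in the empirical model. Thus $(H-\overline V)^2$ grows in expectation by at least the variance that appears in the bonus. We add a small multiple of it to $\overline V-\underline V$ and obtain a recursion with no variance term. Only then do we pass to the true model.

- **One comparison of models suffices.** For $0\le g\le b$, the triangle inequality gives $|\sqrt{\hat pg}-\sqrt{pg}|\le\sqrt b\,\|\sqrt{\hat p}-\sqrt p\|_2$. This holds for all $g$ at once, so it covers every data-dependent function in the proof.

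- **Counting is an integral comparison.** Up to an additive term that we can make small, a certificate is bounded by the expected sum of a bounded, nonincreasing function of the visit counts. Over any $m$ episodes, each state-action pair then contributes at most a lower Riemann sum. Rare pairs need no special treatment.

| Step | Dann et al. (2019) | This proof |
|---|---|---|
| Concentration | Hoeffding, Bernstein, empirical Bernstein, $\ell_1$ and visit-count bounds | One martingale inequality |
| Admissibility | Separate upper and lower arguments, with auxiliary lemmas | One two-sided estimate |
| Variance in the bonus | Transfer to $\sigma_P(V^{\pi_k})$, then the law of total variance | Cancelled by (9) |
| Counting | Visit threshold, nice episodes, two-stage rate lemma | One integral |

*Table 1: The two analyses of ORLC. The original also covers a variant with refined bonuses, which is not part of the main theorem and is not treated here.*

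## 5 Related Work

The only earlier proof of (1) for ORLC that we know is the original one. We keep its overall plan, its recursion on $\overline V-\underline V$, and its use of $V^\star$ as a fixed reference in the lower confidence bound.

The closest later analyses concern other algorithms. Ménard et al. (2021) use a computable gap bound to stop at a prescribed accuracy when rewards are deterministic. Their tools are KL confidence sets, variance comparisons and the law of total variance, which they also apply within the empirical MDP. Lee and Oh (2025) remove empirical variances from the algorithm. They obtain mistake-PAC and policy identification bounds with the smaller second term $S^2AH/\epsilon$, using six concentration events and a bonus tuned to a given $\epsilon$. Zamir et al. (2026) remove all logarithms from the leading term of the expected regret. These results do not bound the number of large certificates for all thresholds simultaneously.

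Our individual tools have precedents. Zhang et al. (2021) and Lee and Oh (2025) bound sums of variances by telescoping squared values. Lee and Oh also separate variances from visit counts with a free parameter, and carry a quadratic function of $V^\star$ through a backward induction. Our potential adapts these ideas to the algorithm's own estimates, for which the needed inequality is deterministic. Lemma 6 is a standard Hellinger change of measure (compare Foster et al., 2021, Lemma A.11). Zanette and Brunskill (2019) use the triangle inequality for standard deviations. Lemma 5 is a form of the inequality of Freedman (1975), and its use on dyadic blocks is the stitching method of Howard et al. (2021). Summing over only the bad episodes appears in Dann et al. (2017) and He et al. (2021).

## 6 Conclusion and Future Work

The minimax IPOC bound of ORLC reduces to a deterministic recursion in the empirical model, one change of measure and one integral. It would be interesting to know whether a similar potential can sharpen the certificate bounds for MDPs with side information.

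## Appendix A. Analysis of ORLC for Tabular MDPs

We bound the failure probability, prove admissibility, and then bound the certificates. Two general inequalities, Lemmas 5 and 6, are proved in Section A.5.

We drop $k$ from the value estimates and write $G_h=\overline V_h-\underline V_h$. Once $k,h,s,a$ are fixed, we abbreviate

$$
p=P(s,a),\quad \hat p=\hat P_k(s,a),\quad \phi=\phi(n_k(s,a)),\quad \sigma=\sigma_{\hat p}(\overline V_{h+1}),\quad d=3\sqrt S\,\phi,
$$

and likewise $r,\hat r,\psi$. For any data, backward induction gives $\psi\ge0$ and $0\le\underline V_h\le\overline V_h\le H-h+1$.

### A.1 The Failure Event and Its Probability

Let $F$ be the event that one of the following fails for some $k,h,s,a$:

$$
|\hat r-r|\le\phi+\phi^2, \tag{2}
$$

$$
|(\hat p-p)V^\star_{h+1}|\le2\sigma_p(V^\star_{h+1})\,\phi+H\phi^2, \tag{3}
$$

$$
\|\sqrt{\hat p}-\sqrt p\|_2\le d, \tag{4}
$$

$$
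n_k(s,a)\ge\tfrac12\sum_{i\le k}w_i(s,a)-2HL. \tag{5}
$$

**Lemma 1.** $\mathbb P(F)\le\delta$.

*Proof.* Let $\hat\mu_n$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$ and standard deviation $\tau$. We first show that, with probability at least $1-14e^{-L}$,

$$
|\hat\mu_n-\mu|\le2\tau\phi(n)+\phi(n)^2\qquad\text{for all }n\ge1. \tag{6}
$$

We may assume $\tau>0$. For $j\ge0$, put $N=2^{j+1/2}$. Apply Lemma 5 to the centered variables and to their negatives, with $x=\ell(2^j)$ and $t=\tau\sqrt{N/(2x)}$. Except with probability $2e^{-\ell(2^j)}$, every $n\in[2^j,2^{j+1})$ satisfies

$$
|\hat\mu_n-\mu|\le\tau\sqrt{\frac{(n+N)^2}{2nN}\cdot\frac xn}+\frac{x}{3n}\le2\tau\sqrt{\frac{0.52\,\ell(n)}n}+\frac{0.52\,\ell(n)}{n}.
$$

Here we used $x\le\ell(n)$ and $(n+N)^2/(2nN)\le1+\frac12(\sqrt2+1/\sqrt2)<2.08$. This is (6) when $\phi(n)<1$, and (6) is trivial otherwise. The failure probabilities sum to

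$$
2e^{-L}\Big(2+\sum_{j\ge2}(j\ln2)^{-1.4}\Big)\le2e^{-L}(2+1.7\cdot2.5)\le14e^{-L}.
$$

Realize the MDP by giving each pair $(s,a)$ an i.i.d. list of (reward, successor) outcomes, whose $n$th entry is revealed at the $n$th visit. Apply (6) to the reward, to the $H$ functions $V^\star_{h+1}/H$ of the successor, and to its $S$ state indicators. All these bounds hold except with probability $14SA(H+1+S)e^{-L}=14\delta/26$.

A reward has $\tau\le1/2$, so we obtain (2), and (3) follows by rescaling. For a state $s'$, let $z=\sqrt{\hat p(s')}+\sqrt{p(s')}$. Its indicator has $\tau\le z$, so

$$
z\,\big|\sqrt{\hat p(s')}-\sqrt{p(s')}\big|\le2z\phi+\phi^2 .
$$

If $z>\phi$, the absolute value is therefore at most $3\phi$. Otherwise it is at most $z\le\phi$. Summing squares gives (4). For unvisited pairs $\phi=1$, and (2)–(4) are trivial.

For (5), let $N_i\in[0,H]$ count the visits to $(s,a)$ in episode $i$, and write $w_i=w_i(s,a)$. The martingale differences $(w_i-N_i)/H$ have conditional variance at most $w_i/H$. Lemma 5 with $t=1$ and $x=L$ gives $n_k(s,a)\ge\frac12\sum_{i<k}w_i-\frac43HL$ for all $k$. This implies (5) because $w_k\le H$. The union over all pairs costs a further $SAe^{-L}\le\delta/26$. ∎

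### A.2 Admissibility of the Value Bounds

**Lemma 2.** *Outside $F$, we have $\underline V_h\le V^{\pi_k}_h\le V^\star_h\le\overline V_h$ for all $k$ and $h$.*

*Proof.* The claim holds at step $H+1$. Assume it at step $h+1$, fix $(s,a)$, and let $f$ be either $V^{\pi_k}_{h+1}$ or $V^\star_{h+1}$. We show that $|\hat r+\hat pf-r-pf|\le\psi$. In the estimates below we omit the index $h+1$ and put $y=\sqrt{H\,\hat pG}$.

The function $g=V^\star-f$ satisfies $0\le g\le G\le H$. Factoring a difference of squares and using Lemma 6 with (4),

$$
|(\hat p-p)g|\le\sqrt H\,d\,\big(2\sqrt{\hat pg}+\sqrt H\,d\big)\le2dy+Hd^2. \tag{7}
$$

Next take $u=(V^\star-\hat p\overline V)^2\le H^2$. Then

$$
\sigma_p(V^\star)\le\sqrt{pu}\le\sqrt{\hat pu}+Hd\le\sigma+y+Hd. \tag{8}
$$

The first step holds because the mean minimizes the mean squared deviation. The second is Lemma 6. The third is the triangle inequality in $L^2(\hat p)$, together with $(\overline V-V^\star)^2\le HG$.

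Since $f=V^\star-g$, inequalities (2), (3), (7) and (8) give

$$
\begin{aligned}
|\hat r+\hat pf-r-pf|&\le(1+2\sigma)\phi+\phi^2+2y(\phi+d)+H(\phi+d)^2\\
&\le(1+2\sigma)\phi+\tfrac1H\,\hat pG+33SH^2\phi^2\;\le\;\psi .
\end{aligned}
$$

The second line uses $2y(\phi+d)\le y^2/H^2+H^2(\phi+d)^2$ and $\phi+d\le4\sqrt S\phi$.

By the induction hypothesis, the two choices of $f$ now yield

$$
\hat r+\hat p\,\underline V_{h+1}-\psi\le Q_h^{\pi_k}(s,a),\qquad Q_h^\star(s,a)\le\hat r+\hat p\,\overline V_{h+1}+\psi .
$$

Both inequalities survive clipping to $[0,H-h+1]$. Evaluate the first at $a=\pi_k(s,h)$ and maximize the second over $a$ to complete the induction. ∎

### A.3 Bounding the Size of the Certificates

For $0<\eta\le1/(2H)$, define

$$
c_\eta=\frac{13}\eta+200SH^2,\qquad \beta_\eta(x)=2H\wedge c_\eta\,\phi(x)^2 .
$$

The function $\beta_\eta$ is nonincreasing on $\mathbb R$. The parameter $\eta$ appears in neither the algorithm nor $F$, so the next two lemmas hold for all such $\eta$ simultaneously.

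**Lemma 3** (One certificate). *Outside $F$, every episode $k$ satisfies*

$$
\epsilon_k\le e^3\Big(2\eta H^2+\sum_{s,a}w_k(s,a)\,\beta_\eta(n_k(s,a))\Big).
$$

*Proof.* For $h\in[H+1]$, set

$$
D_h=(H-\overline V_h)^2+h-1,\qquad \Phi_h=G_h+\eta D_h .
$$

Then $0\le D_h\le2H^2$ and $0\le\Phi_h\le2H$. Fix $h\le H$ and $s$, and let $a=\pi_k(s,h)$.

Since $\hat r+\psi\ge0$ and $\hat p\overline V_{h+1}\le H-h$, we have $\hat p\overline V_{h+1}\le\overline V_h(s)\le H$. Hence

$$
\hat pD_{h+1}=\sigma^2+(H-\hat p\overline V_{h+1})^2+h\;\ge\;D_h(s)+1+\sigma^2. \tag{9}
$$

Clipping does not increase distances. Also $2(1+\sqrt{12}\sigma)\phi\le\eta(1+\sigma^2)+13\phi^2/\eta$ by the AM–GM inequality. Therefore

$$
G_h(s)\le\hat pG_{h+1}+2\psi\le\Big(1+\frac2H\Big)\hat pG_{h+1}+\eta(1+\sigma^2)+\Big(\frac{13}\eta+90SH^2\Big)\phi^2 .
$$

Add $\eta D_h(s)$ to both sides. By (9), the variance disappears:

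$$
\Phi_h(s)\le\Big(1+\frac2H\Big)\hat p\,\Phi_{h+1}+\Big(\frac{13}\eta+90SH^2\Big)\phi^2. \tag{10}
$$

So far the data were arbitrary. Now Lemma 6 and (4) give

$$
\hat p\,\Phi_{h+1}\le\Big(\sqrt{p\,\Phi_{h+1}}+\sqrt{2H}\,d\Big)^2\le\Big(1+\frac1H\Big)p\,\Phi_{h+1}+18H(H+1)S\phi^2 .
$$

Insert this in (10) and use $18(H+1)(H+2)\le108H^2$. The result is $\Phi_h(s)\le e^{3/H}p\,\Phi_{h+1}+c_\eta\phi^2$. Since also $\Phi_h(s)\le2H$,

$$
\Phi_h(s)\le e^{3/H}\,p\,\Phi_{h+1}+\beta_\eta(n_k(s,a)).
$$

Unroll this inequality along $\pi_k$ in the true MDP. The lemma follows from $\epsilon_k\le\Phi_1(s_1)$ and $\Phi_{H+1}\le2\eta H^2$. ∎

**Lemma 4** (Any set of certificates). *Outside $F$, every finite set $K$ of $m\ge1$ episodes satisfies*

$$
\sum_{k\in K}\epsilon_k\le2e^3\big(\eta H^2m+SA\,c_\eta\Lambda_m\big),\qquad\text{where }\Lambda_m=\ell(mH)\ln(emH).
$$

*Proof.* Fix $(s,a)$ and omit it from the notation. For $k\in K$, let $u_k=\sum_{i\in K,\,i\le k}w_i$. The intervals $(u_k-w_k,u_k]$ are disjoint and lie in $[0,mH]$. By (5), $n_k\ge u/2-2HL$ for every $u$ in the interval belonging to $k$. As $\beta_\eta$ is nonincreasing,

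$$
\begin{aligned}
\sum_{k\in K}w_k\,\beta_\eta(n_k)&\le\int_0^{mH}\beta_\eta(u/2-2HL)\,du\;\le\;2\int_{-2HL}^{mH}\beta_\eta(x)\,dx\\
&\le4H(2HL+1)+1.04\,c_\eta\,\ell(mH)\ln(mH)\;\le\;2c_\eta\Lambda_m .
\end{aligned}
$$

In the third step we used $\beta_\eta(x)\le2H$ for $x\le1$, and $\beta_\eta(x)\le0.52\,c_\eta\ell(mH)/x$ for $1\le x\le mH$. In the last we used $4H(2HL+1)\le c_\eta L$. Now sum Lemma 3 over $k\in K$. ∎

### A.4 Proof of Theorem 1

By Lemma 1, it suffices to work outside $F$.

**Part 1.** This is Lemma 2 at $h=1$.

**Part 2.** Let $K$ be any finite set of $m\ge1$ episodes with $\epsilon_k>\epsilon$. Choose $\eta=\epsilon/(4e^3H^2)$, which is at most $1/(2H)$. Lemma 4 gives $m\epsilon\le m\epsilon/2+2e^3SA\,c_\eta\Lambda_m$, and thus

$$
m\le10^5B\Lambda_m. \tag{11}
$$

To solve for $m$, put $z=\ln(emH)\ge1$, so that $\Lambda_m\le(L+1.4\ln z)z\le Lz^2$. Since $H\le B$ and $z^2\le3e^{z/2}$, inequality (11) implies $e^z=emH\le10^6B^2L\,e^{z/2}$. Hence $z=O(\ln(BL))$. Substituting this into $m\le10^5B(L+1.4\ln z)z$ gives the stated bound. It holds for every finite subset of $\{k:\epsilon_k>\epsilon\}$, and therefore for the set itself.

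**Part 3.** Apply Lemma 4 with $K=[T]$ and $\eta=\frac1{2H}\wedge\sqrt{SA\Lambda_T/(H^2T)}$. ∎

### A.5 Technical Lemmas

**Lemma 5** (Freedman-type inequality). *Let $Z_i$ be martingale differences with $|Z_i|\le1$ and conditional variances $v_i$. For fixed $t,x>0$, with probability at least $1-e^{-x}$,*

$$
\sum_{i\le n}Z_i\le\frac1{2t}\sum_{i\le n}v_i+\Big(t+\frac13\Big)x\qquad\text{for all }n.
$$

*Proof.* Let $\lambda=1/(t+1/3)<3$. Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$, expanding the exponential gives

$$
\mathbb E\big[e^{\lambda Z_i}\mid\text{past}\big]\le1+\frac{\lambda^2v_i}{2(1-\lambda/3)}=1+\frac{\lambda v_i}{2t}\le e^{\lambda v_i/(2t)} .
$$

So $\exp\big(\lambda\sum_{i\le n}(Z_i-v_i/(2t))\big)$ is a nonnegative supermartingale starting at $1$. By the inequality of Ville (1939), such a process ever reaches $e^x$ with probability at most $e^{-x}$. ∎

**Lemma 6** (Change of measure). *For distributions $p,q$ on a finite set and any function $0\le g\le b$,*

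$$
|\sqrt{qg}-\sqrt{pg}|\le\sqrt b\,\|\sqrt q-\sqrt p\|_2 .
$$

*Proof.* The numbers $\sqrt{qg}$ and $\sqrt{pg}$ are the Euclidean norms of the vectors $\big(\sqrt{q(s)g(s)}\big)_s$ and $\big(\sqrt{p(s)g(s)}\big)_s$. These vectors are at distance at most $\sqrt b\,\|\sqrt q-\sqrt p\|_2$, so the triangle inequality gives the claim. ∎
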